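# How Small Can a Good Predictor Be? Exact Dimension Thresholds for Vanishing Predictive KL

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent predictor can update very differently from Bayes' rule and still predict well. We determine when it can also be smaller. To every $K$-state Gaussian HMM with distinct means and a primitive invertible transition matrix, we attach a semisimple Lie algebra and two integers $d_\star$ and $m_\star$. A recurrent network of fixed size can drive its stationary posterior KL to zero with $d_\star$ state coordinates and with no fewer. It can do so with feedback loops of dimension $m_\star$ and with no smaller ones, however many it stacks. The lower bounds allow nonlinear and discontinuous cells, unbounded weights, exact arithmetic, and arbitrary decoders. We classify all triples $(K,d_\star,m_\star)$ that occur. For the symmetric HMM with switch probability $q$, both thresholds equal $K-1$. As $q\to0^+$, removing even one coordinate costs order $q\log(1/q)$, and two coordinates attain this order for every $K$. The constants in the lower bounds depend on the architecture.

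## 1 Introduction

Efficient sequence models economize in two ways. They keep a state of small dimension, and they split that state into heads or channels that do not feed back into one another. Both choices exclude some computations. For prediction, the question is whether either choice raises the loss on data from a natural source.

Wen, Liu, Zhou, Zeng and Su [1] showed that the distance between update maps does not answer this question. In a symmetric Gaussian HMM with switch probability $q$, their radial filter moves arbitrarily far from Bayes' rule as $q\to0^+$, while its posterior KL at a logarithmic horizon tends to zero. They leave open when a mismatch must cost loss, and they give no lower bound on state dimension or for a class of architectures. A converse has to exclude three escapes: the mismatch might be confined to rare inputs, repaired by the decoder, or removed by sending weights to infinity.

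We settle the converse for both kinds of economy. Each HMM has an exact threshold for the state dimension and another for the dimension of the largest feedback loop. At either threshold, some network has vanishing loss. Below it, every fixed architecture has a positive loss floor, uniformly over its weights and over all decoders.

The thresholds need not equal $K-1$, and we list every possibility. For each $K$ there is a chain with positive transitions whose filter needs one coordinate. There is a $27$-state chain that needs exactly $16$. When $K$ is prime, the only possible values are $1$, $K-2$ and $K-1$.

The model of [1] admits no reduction of either kind, and we find the order of the resulting loss under rare switching. Every architecture with at most $K-2$ coordinates pays $\Omega(q\log(1/q))$. An explicit recurrence with two coordinates pays $O(q\log(1/q))$ at all long horizons.

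## 2 Related Work

**Exact filters of low dimension.** The use of Lie algebras in filtering goes back to Brockett and Clark [2], who found low-dimensional filters for particular chains with many states. Later work produced exact filters by changes of gauge [3], nonexistence theorems [4], a classification for diffusions of maximal rank [5], and realization criteria in discrete time [6]. Emerson [7] bounds the dimension of differentiable quantum filters by a Jacobian rank. These results concern exact realization. We classify the finite-state Gaussian case and show that its obstructions survive approximation in expected loss. The classification rests on Howe's list of representations with one-dimensional weight spaces [8].

**Cascades and expressivity.** Krohn and Rhodes [9] showed that a finite simple group computed by a cascade must appear in one of its components. Krener [10] and Singer [11] give related results for control systems and linear differential equations. For sequence models, known obstructions cover diagonal state space models [12–14], cascades of sign and tanh neurons [15], and group tracking by linear heads of a given size [16, 17]. Jia [16] also uses o-minimality. Our bound concerns stationary predictive loss and allows general nonlinear cells. Such cells can simulate every finite automaton, so the obstruction cannot come from a finite group.

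**Memory and detection.** Context length [18] and the number of memory states [19] are other measures of predictive memory. Under rare switching, $q\log(1/q)$ is the order of the Bayes error probability [20]. Our two-coordinate filter uses the resets of Page [21] and Lorden [22]. It was suggested by the observation in [1] that the radial filter is described by two scalars.

## 3 Problem Setup: Gaussian HMMs and Architectures of Fixed Size

**Definition 1 (Gaussian HMM).** Let $(S_t)$ be a stationary chain on $K\ge2$ states whose transition matrix $P$ is primitive and invertible. Given the chain, the observations $X_t\sim\mathcal N(\mu_{S_t},\sigma^2)$ are independent, and the means are pairwise distinct. After an affine change of the observations, $\sigma=1$ and $\sum_i\mu_i=0$. Put
$$
M=\operatorname{diag}(\mu),\qquad g(x)=e^{xM-M^2/2}P^\top,\qquad [v]=v/\mathbf 1^\top v .
$$
The posterior of $S_t$ given $X_{1:t}$ is $p_t=[g(X_t)p_{t-1}]$, where $p_0$ is the stationary law.

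Throughout, *definable* refers to a fixed o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$. One such structure contains every finite composition of arithmetic operations, comparisons, $\exp$, $\log$, $\operatorname{erf}$, and trigonometric functions on bounded intervals [23, 24]. This covers the usual activations, gates and normalizations.

**Definition 2 (Architecture and loss floor).** An *architecture* consists of cells $h^j\in\mathbb R^{m_j}$, $1\le j\le k$, with definable updates
$$
h^j_t=F_j\big(w_t;\,h^1_{t-1},\dots,h^j_{t-1},\,X_t\big).
$$
Its *state dimension* is $d=\sum_jm_j$, and its *feedback dimension* is $m=\max_jm_j$. A *predictor* chooses the initial state, real weight vectors $w_t$ of fixed length, and Borel decoders mapping $h_t$ to a distribution $\hat p_t$. Its loss is
$$
\mathcal L_t=\mathbb E\,D_{\rm KL}(p_t\,\|\,\hat p_t).
$$
The *floor* of the architecture is $\liminf_{t\to\infty}\inf\mathcal L_t$, with the infimum over all predictors.

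A fully connected RNN has one cell. In a deep network with separate recurrent heads, each head is a cell, and the feedforward layers between heads are absorbed into the $F_j$. Short convolutions add scalar delay cells. Some regularity assumption is necessary, since an unrestricted map can pack a long quantized window into one real number.

## 4 Main Results and Proof Mechanism

**Definition 3 (Filter algebra).** Let
$$
\mathfrak g=\operatorname{span}\{G^{-1}MG:\ G=g(x_t)\cdots g(x_1),\ t\ge0,\ x\in\mathbb R^t\}.
$$
By Lemma 11, this is a semisimple Lie algebra. Let $p_\star$ be the Perron vector of $g(0)$. For a simple ideal $\mathfrak s$ of $\mathfrak g$, let $r(\mathfrak s)$ be the least codimension of a proper subalgebra of $\mathfrak s$. Define
$$
d_\star=\dim(\mathfrak g\,p_\star+\mathbb Rp_\star)-1,\qquad m_\star=\max_{\mathfrak s}r(\mathfrak s).
$$

**Theorem 4 (Exact thresholds for vanishing KL).** *For every HMM in Definition 1:*

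1. *Some architecture of state dimension $d_\star$ has zero floor. Every architecture of smaller state dimension has positive floor.*
2. *Some architecture of feedback dimension $m_\star$ has zero floor. Every architecture of smaller feedback dimension has positive floor, whatever its state dimension.*

**Theorem 5 (Classification).** *A triple $(K,d_\star,m_\star)$ occurs if and only if*
$$
K=\prod_iK_i,\qquad d_\star=\sum_id_i,\qquad m_\star=\max_ir_i
$$
*for a nonempty finite list of entries $(K_i,d_i,r_i)$ of Table 1. Every such triple occurs with all transition probabilities positive.*

**Table 1. The simple factors of Gaussian filters.**

| Algebra | Module | $K_i$ | $d_i$ | $r_i$ |
|---|---|---|---|---|
| $\mathfrak{sl}_{n+1}$, $n\ge1$ | $\mathrm{Sym}^k$ or its dual, $k\ge1$ | $\binom{n+k}{k}$ | $n$ | $n$ |
| $\mathfrak{sl}_{n+1}$ | $\Lambda^k$, $1\le k\le n$ | $\binom{n+1}{k}$ | $k(n+1-k)$ | $n$ |
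| $\mathfrak{so}_{2n+1}$, $n\ge2$ | standard | $2n+1$ | $2n-1$ | $2n-1$ |
| $\mathfrak{so}_{2n+1}$, $n\ge2$ | spin | $2^n$ | $n(n+1)/2$ | $2n-1$ |
| $\mathfrak{sp}_{2n}$, $n\ge3$ | standard | $2n$ | $2n-1$ | $2n-1$ |
| $\mathfrak{sp}_6$ | third fundamental | $14$ | $6$ | $5$ |
| $\mathfrak{so}_{2n}$, $n\ge4$ | standard | $2n$ | $2n-2$ | $2n-2$ |
| $\mathfrak{so}_{2n}$, $n\ge4$ | half-spin | $2^{n-1}$ | $n(n-1)/2$ | $2n-2$ |
| $G_2$ | minimal | $7$ | $5$ | $5$ |
| $E_6$ | minimal | $27$ | $16$ | $16$ |
| $E_7$ | minimal | $56$ | $27$ | $27$ |

**Mechanism.** The posterior converges to a compact orbit of dimension $d_\star$, so storing a point of that orbit suffices. For the lower bounds, we find changes of the recent observations that preserve the network's state and move the posterior. O-minimality makes these changes available on a set of uniformly positive measure, even as the weights diverge.

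For small state dimension, such a change exists by a rank count. For small feedback dimension, we consider the directions in $\mathfrak g$ that the network fails to record during an interval. If an interval and its two halves have the same unrecorded directions, those directions form a subalgebra. A small cell can only record a few further directions, and subalgebras of such small codimension do not exist.

**Scope.** The architecture is fixed before its weights are optimized. The lower bounds allow weights and decoders to depend on time and on the evaluation horizon. The constructions use neither freedom.

## 5 Symmetric Specialization and the Price under Rare Switching

The model of [1] has
$$
P=\alpha I+b\,\mathbf 1\mathbf 1^\top,\qquad b=\frac q{K-1},\qquad \alpha=1-Kb,\qquad 0<q<\frac{K-1}K .
$$

**Proposition 6.** *For every such $q$ and all distinct means, $\mathfrak g=\mathfrak{sl}_K(\mathbb R)$. Hence $d_\star=m_\star=K-1$.*

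**Corollary 7 (Linear heads).** *Let $K\ge3$. In the symmetric model, an architecture has positive floor if each cell either has dimension at most $K-2$, or has dimension $K-1$ and is affine in its own state. One linear cell of dimension $K$ is exact.*

This covers all fixed stacks of diagonal selective layers, and of DeltaNet layers with key dimension below $K$. By contrast, the exact filter is
$$
h\leftarrow e^{xM-M^2/2}\big(\alpha h/\|h\|_1+b\mathbf 1\big).
$$
It is a diagonal selective update with one normalization inside the loop. That normalization couples the channels, and no fixed stack of uncoupled channels can replace it.

**Theorem 8 (The price of a missing coordinate).** *Fix $K\ge3$ and the means, and write $L=\log(1/q)$.*

1. *For each architecture of state dimension at most $K-2$, there are $c,q_0>0$ such that every predictor has $\mathcal L_t\ge c\,qL$ whenever $q<q_0$ and $t\ge L^3$.*
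2. *There is one architecture of state dimension $2$ that, for all small $q$, has a time-invariant predictor with $\mathcal L_t\le C\,qL$ for all $t\ge L^3$.*

Thus the best attainable order is $q\log(1/q)$ for every dimension $2\le d\le K-2$, and the loss drops to zero at $d=K-1$. The radial filter of [1] stays in the plane spanned by the centered vectors $\mu$ and $\mu^{\odot2}$. For $K\ge4$, part 1 therefore applies to it under any retuning of its parameters and any decoder.

## 6 Limitations

The floors depend on the architecture and can be very small for large networks. We do not determine their dependence on network size. The constructions use exact arithmetic and may use discontinuous encodings, and we make no claim about learning them. We do not determine the joint tradeoff between the two dimensions, or the optimal order in Theorem 8 when $d=1$. Repeated means, singular transition matrices and unbounded attention are outside the setting.

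## 7 Conclusion

For Gaussian HMMs with distinct means and primitive invertible transitions, one Lie algebra decides whether a limit on state or feedback dimension forces predictive loss. The possible thresholds form an explicit list. The symmetric model requires all $K-1$ coordinates in a single feedback loop. Under rare switching, a smaller state costs order $q\log(1/q)$, and two coordinates attain that order.

## Appendix A. Proof Roadmap

Section B.1 converts an unrecorded direction into a loss bound. Section B.2 describes $\mathfrak g$. Sections B.3–B.5 prove Theorem 4, and Section B.6 proves Theorem 5. Appendix C treats the symmetric model.

Constants $c,C>0$ may change between lines. They depend on the HMM and the architecture, but never on weights, decoders or time. In Sections C.3–C.5 they are also independent of $q$. Standard facts about semisimple Lie algebras and algebraic groups can be found in [25, 26].

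## Appendix B. Proofs of the Main Results

### B.1 From unrecorded directions to loss

We use two facts from [23].

- In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- A definable map on $[0,1]^T$ is $C^2$ outside a closed null set.

Derivatives, kernels and spectral projectors of definable maps are definable. The next estimate is of a standard type in tame geometry [27].

**Lemma 9.** *Let $\phi_w:[0,1]^T\to\mathbb R^n$ be a uniformly bounded definable family. For each $\eta>0$ there is $C$ with the following property. For every $w$, outside a set of measure $\eta$, the map $\phi_w$ is locally $C^1$ and $|d\phi_w|\le C|\phi_w|^{1/2}$.*

*Proof.* It suffices to treat $n=1$. Put $\chi=\operatorname{sign}(\phi_w)|\phi_w|^{1/2}$. On a line parallel to the $i$th axis, the sets $\{\partial_i\chi>0\}$ and $\{\partial_i\chi<0\}$ have boundedly many components. On each, $\chi$ is monotone and bounded. Hence $\int|\partial_i\chi|\le C$, uniformly in $w$. Markov's inequality and $|d\phi_w|=2|\chi||d\chi|$ finish the proof. $\square$

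**Lemma 10.** *Let $h_w:[0,1]^T\to\mathbb R^d$ be a definable family, and fix $n,\Lambda,s>0$. There is $c>0$ such that the following holds for every $w$. Let $f:[0,1]^T\to\mathbb R^n$ have first and second derivatives bounded by $\Lambda$. Suppose that, at each point of a set of measure at least $3/4$, some unit vector $u\in\ker dh_w$ has $|df\,u|\ge s$. Then $f$ has a coordinate $f_a$ such that, for every Borel function $\delta$,*
$$
\operatorname{vol}\{|f_a-\delta\circ h_w|\ge c\}\ge c .
$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker dh_w$, set to zero where the derivative does not exist. By Lemma 9, there is a definable set $E_0$ of measure at least $0.9$ on which $h_w$ and $\Pi$ are locally $C^1$ and $|d\Pi|\le C$. Define
$$
E_i=\{x:\ x+[-\rho,\rho]e_i\subset E_{i-1}\},\qquad 1\le i\le T.
$$
These sets form definable families in $(w,\rho)$. Their intersections with lines have boundedly many components, so each step removes measure at most $C\rho$. Fix $\rho$, independently of $w$, so that $\operatorname{vol}E_T\ge1/2$.

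Some $x_0\in E_T$ then has a unit vector $u\in\ker dh_w(x_0)$ and a coordinate $a$ with $|df_a(x_0)u|\ge s/\sqrt n$. The cube of radius $\rho$ around $x_0$ lies in $E_0$. On it, the vector field $U=\Pi u$ satisfies $|U|\le1$, $|dU|\le C$ and $dh_w\,U=0$.

Choose a uniform $\tau\le\rho/2$ such that $df_a\,U$ has constant sign and magnitude at least $s/(2\sqrt n)$ on the ball $B(x_0,2\tau)$. The time-$\tau$ flow $\Psi$ of $U$ maps $B(x_0,\tau)$ injectively into this ball, with Jacobian bounded below. It preserves $h_w$ and changes $f_a$ by at least $s\tau/(2\sqrt n)$. For each $x\in B(x_0,\tau)$, any decoder therefore errs by at least half this amount at $x$ or at $\Psi(x)$. The volume bound follows. $\square$

### B.2 Structure of the filter algebra

For $x\in\mathbb R^T$, write $G_t=g(x_t)\cdots g(x_1)$. Differentiation gives
$$
\theta:=G_T^{-1}dG_T=\sum_{t=1}^T\theta_t\,dx_t,\qquad \theta_t=G_t^{-1}MG_t\in\mathfrak g .
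$$
The coefficient $\theta_t$ depends only on $x_{1:t}$.

**Lemma 11.**

1. *The space $\mathfrak g$ is a split semisimple Lie algebra, normalized by every $g(x)$. It acts irreducibly on $\mathbb C^K$, with one-dimensional weight spaces.*
2. *For some $T_0$, the matrices $\theta_1,\dots,\theta_{T_0}$ span $\mathfrak g$ for almost every $x$.*
3. *The stabilizer in $\mathfrak g$ of the line $\mathbb Rp_\star$ is parabolic and contains no nonzero ideal.*

*Proof.* (1) The map $\xi\mapsto g(x)^{-1}\xi g(x)$ sends generators to generators, so it is a linear automorphism of $\mathfrak g$. Hence $e^{xM}=g(x)g(0)^{-1}$ normalizes $\mathfrak g$, and $[M,\mathfrak g]\subset\mathfrak g$. Conjugating this inclusion shows that $\mathfrak g$ is a Lie algebra.

Since $M$ has simple spectrum, every $\mathfrak g$-invariant subspace $V\subset\mathbb C^K$ is a coordinate subspace. The subspace $g(0)^nV$ is also invariant. If $V\neq0$ and $n$ is large, it contains a strictly positive vector, so $V=\mathbb C^K$. An irreducible algebra of traceless matrices is semisimple. The centralizer of $M$ in $\mathfrak g$ consists of real diagonal matrices, so it is a split Cartan subalgebra. Its weight spaces are the coordinate axes.

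(2) Fix any nonempty word $x_{1:t}$. Over all its extensions, the matrices $\theta_{t'}$ with $t'\ge t$ span $G_t^{-1}\mathfrak gG_t=\mathfrak g$. We can therefore extend one word repeatedly until its coefficients span $\mathfrak g$. By analyticity, almost every word of that length does so.

(3) Let $Z$ be the real matrix that acts by $\log|\lambda|$ on the generalized $\lambda$-eigenspace of $g(0)$. Then $\operatorname{ad}Z$ acts by $\log|\nu|$ on the generalized $\nu$-eigenspace of $\operatorname{Ad}g(0)$. It is thus a polynomial in $\operatorname{Ad}g(0)$ and preserves $\mathfrak g$. Derivations of $\mathfrak g$ are inner, so Schur's lemma gives $Z\in\mathfrak g+\mathbb RI$.

The nonnegative eigenspaces of $\operatorname{ad}Z$ in $\mathfrak g$ sum to a parabolic subalgebra. This subalgebra preserves the top eigenspace of $Z$, which is $\mathbb Rp_\star$ by Perron–Frobenius. So the stabilizer is parabolic. An ideal preserving the line must annihilate it, because the ideal is semisimple. Its common kernel is $\mathfrak g$-invariant and hence is all of $\mathbb R^K$, so the ideal is zero. $\square$

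Let $\Gamma$ be the normalizer of $\mathfrak g$ among real matrices of determinant $\pm1$. It is a real algebraic group, and the same use of Schur's lemma shows that its Lie algebra is $\mathfrak g$. Let $\mathcal X$ be the orbit of $\mathbb Rp_\star$ under its identity component.

This orbit is semialgebraic, has dimension $d_\star$, and is compact because its stabilizers are parabolic. It is invariant under $g(x)=e^{xM}g(0)$, since $g(0)$ normalizes the group and fixes the Perron line. The stabilizer $\mathfrak p(p)\subset\mathfrak g$ of any $p\in\mathcal X$ is the sum of its intersections with the simple ideals, and each intersection is proper.

Let $p_t^\circ\in\mathcal X$ be the filter started from $[p_\star]$. Choose $n$ with $P^n>0$. By Birkhoff's theorem [28], every update is nonexpansive in Hilbert's projective metric, and any $n$ consecutive observations in $[0,1]$ contract it by a fixed factor. Each successive block has this property with conditional probability at least $c$. KL is bounded by Hilbert distance, so
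$$
\mathbb E\,D_{\rm KL}(p_t\,\|\,p_t^\circ)\le Ce^{-ct}. \tag{1}
$$

### B.3 Architectures at the thresholds

A semialgebraic set of dimension at most $n$, with $n\ge1$, has a semialgebraic injection into $\mathbb R^n$: decompose it into cells and send them to disjoint cubes. Storing $p_t^\circ$ in this way gives state dimension $d_\star$, and (1) gives zero floor.

For feedback dimension, take in each simple ideal $\mathfrak s$ a subalgebra of codimension $r(\mathfrak s)$, and add to it the other simple ideals. Each resulting subalgebra is maximal and is not an ideal, so it is its own normalizer. The intersection of all their conjugates is an ideal containing no simple ideal, and is therefore zero. Choose finitely many conjugates $\mathfrak q_1,\dots,\mathfrak q_n$ with zero intersection.

Let $\gamma_t=G_t/|\det G_t|^{1/K}\in\Gamma$. Cell $a$ stores $\operatorname{Ad}(\gamma_t)\mathfrak q_a$. This is a point in a semialgebraic orbit of dimension at most $m_\star$, and it updates from its own value and $X_t$.

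The joint stabilizer of the $\mathfrak q_a$ is an algebraic group with zero Lie algebra, so it is finite. The $n$ cells thus determine $\gamma_t$ up to finitely many choices. One last scalar cell stores the lexicographic rank of the correct choice. It updates by reconstructing $\gamma_{t-1}$. The decoder returns $[\gamma_tp_0]=p_t$ exactly.

### B.4 The lower bound for state dimension

For a probability vector $p$ whose line lies in $\mathcal X$, define $f_p(x)=[G_Tp]$ on $[0,1]^T$. Its first and second derivatives are bounded uniformly in $p$. The linear map $\xi\mapsto\frac d{d\tau}[G_Te^{\tau\xi}p]\big|_{\tau=0}$ has kernel $\mathfrak p(p)$. Compactness therefore gives
$$
|df_p\,u|\ge c\operatorname{dist}\big(\theta u,\mathfrak p(p)\big). \tag{2}
$$

Let $h_T(x)$ be the network's state after reading $x$. It forms a definable family whose parameters are the initial state and the $T$ weight vectors. Both lower bounds follow from this property:

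> **(U)** For some $T$ and $s>0$, for all parameters and all $p$, there is a set of measure at least $3/4$ in $[0,1]^T$ on which some unit vector $u\in\ker dh_T$ has $|df_p\,u|\ge s$.

To see this, condition on $X_{1:t-T}$. The next $T$ observations have density at least $c$ on $[0,1]^T$. Lemma 10, with $p=p^\circ_{t-T}$, gives $\mathbb E|p_t^\circ-\hat p_t|^2\ge c$ for every predictor. Pinsker's inequality and (1) give a positive floor.

Suppose $d<d_\star$ and take $T=T_0$. By Lemma 11, the map $\theta:\mathbb R^T\to\mathfrak g$ has a right inverse of bounded norm on a set of measure $0.9$. At those points, (2) gives a $d_\star$-dimensional subspace on which $|df_p\,u|\ge s|u|$. This subspace meets $\ker dh_T$, which has codimension at most $d$. Hence (U) holds, proving Theorem 4(1).

### B.5 The lower bound for feedback dimension

Suppose $m<m_\star$, and choose a simple ideal $\mathfrak s$ with $r(\mathfrak s)>m$. Use an inner product on $\mathfrak g$ in which the simple ideals are orthogonal. Let $\vartheta$ be the $\mathfrak s$-component of $\theta$, and put $T=2^dT_0$. An interval is *dyadic* if it arises from $(0,T]$ by at most $d$ halvings.

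For an interval $I$ with right endpoint $t$, and for $0\le j\le k$, define
$$
\mathcal K^j_I(x)=\{u\in\mathbb R^T\text{ supported in }I:\ dh^1_t\,u=\dots=dh^j_t\,u=0\}.
$$
Let $\Pi^j_I$ be its orthogonal projector, set to zero where these derivatives do not exist. Put $B^j_I=\vartheta\,\Pi^j_I$. This matrix depends only on $x_{1:t}$.

For $B:\mathbb R^T\to\mathfrak s$, let $\sigma_1(B)\le\sigma_2(B)\le\cdots$ be the square roots of the eigenvalues of $BB^*$. Let $Q_\nu(B)$ be the spectral projector for the lowest $\nu$ of them if $\sigma_\nu<\sigma_{\nu+1}$, and zero otherwise.

Apply Lemma 9 to all the $\Pi^j_I$ and all the products $Q_\nu(B^j_{I_1})B^j_{I_2}$, for dyadic intervals. Call a point *good* if the resulting bounds hold there, every $h_t$ is locally $C^2$, and
$$
\sigma_1(B^0_I)\ge c\quad\text{for every dyadic }I\text{ of length }T_0. \tag{3}
$$
Lemma 11(2) applies to each such interval, after conjugation by the preceding product. We may therefore choose uniform constants so that the good points have measure at least $3/4$.

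At a good point, the kernels have three properties.

- **(K1)** The space $\mathcal K^j_I$ has codimension at most $m_j$ in $\mathcal K^{j-1}_I$.
- **(K2)** If $I'\subset I$, then $\mathcal K^j_{I'}\subset\mathcal K^j_I$.
- **(K3)** The bracket of two $C^1$ vector fields in $\mathcal K^j_I$ lies in $\mathcal K^j_I$.

The first and third are immediate from the definition. For (K2), follow an integral curve of $\Pi^j_{I'}u$. It preserves the first $j$ cells at the end of $I'$, as well as all later inputs. These cells never read the other cells, so the curve also preserves them at the end of $I$.

**Lemma 12 (Halving).** *Let $I$ be dyadic with halves $I_1<I_2$, and let $1\le\nu\le m$. At a good point,*
$$
\min_{i=1,2}\sigma_{\nu+1}(B^j_{I_i})\le C\,\sigma_\nu(B^j_I)^{1/5}.
$$

*Proof.* Write $a$ for the left side, $\varepsilon=\sigma_\nu(B^j_I)$, $B_i=B^j_{I_i}$ and $Q_i=Q_\nu(B_i)$. Both $a$ and $\varepsilon$ are bounded, so we may assume $\varepsilon<a/2$.

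Let $Q_0$ project onto a $\nu$-dimensional space on which $|(B^j_I)^*y|\le\varepsilon|y|$. By (K2), the same bound holds there for $B_i^*$. Hence $Q_i$ has rank $\nu$, and $a|(1-Q_i)y|\le\varepsilon|y|$ on that space. Since the ranks agree, $\|Q_i-Q_0\|\le\varepsilon/a$. It follows that
$$
\|Q_1-Q_2\|\le2\varepsilon/a,\qquad \|Q_1B_2\|\le C\varepsilon/a,\qquad |d(Q_1B_2)|\le C\sqrt{\varepsilon/a}, \tag{4}
$$
where the last bound uses goodness.

No subspace of $\mathfrak s$ of codimension $\nu$ is a subalgebra. By compactness of the Grassmannian, there are unit vectors $\xi,\zeta\in\ker Q_2$ with $|Q_2[\xi,\zeta]|\ge c$. Choose $u,v$ of norm at most $1/a$ with $B_2u=\xi$ and $B_2v=\zeta$ at our point. Define the vector fields $U=\Pi^j_{I_2}u$ and $V=\Pi^j_{I_2}v$. Goodness gives $|[U,V]|\le Ca^{-2}$.

Projection onto $\mathfrak s$ is a homomorphism, so $\vartheta$ satisfies the Maurer–Cartan equation $d\vartheta(U,V)=-[\vartheta U,\vartheta V]$. With (K3), this reads
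$$
[\xi,\zeta]=B_2[U,V]-(\partial_UB_2)v+(\partial_VB_2)u .
$$
The projector $Q_1$ does not depend on the inputs in $I_2$, so it commutes with $\partial_U$ and $\partial_V$. Applying it and using (4) gives
$$
c\le|Q_2[\xi,\zeta]|\le|Q_1[\xi,\zeta]|+C\varepsilon/a\le Ca^{-2}\sqrt{\varepsilon/a}.
$$
Thus $a^5\le C\varepsilon$. $\square$

At a good point, put $\varepsilon_0=\sigma_1(B^k_{(0,T]})$. Apply Lemma 12 for $\nu=1,\dots,m_k$, each time passing to the half that attains the minimum. This produces an interval $I$ with
$$
\sigma_{m_k+1}(B^k_I)\le C\varepsilon_0^{\,5^{-m_k}}.
$$
By (K1), the matrices $B^{k-1}_I(B^{k-1}_I)^*$ and $B^k_I(B^k_I)^*$ differ by a matrix of rank at most $m_k$. Eigenvalue interlacing gives $\sigma_1(B^{k-1}_I)\le\sigma_{m_k+1}(B^k_I)$.

Repeat for cells $k-1,\dots,1$. After $d$ halvings we reach an interval of length $T_0$ with $\sigma_1(B^0_I)\le C\varepsilon_0^{\,5^{-d}}$. By (3), $\varepsilon_0\ge c$.

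Finally, choose a unit vector $y\in\mathfrak s$ orthogonal to $\mathfrak p(p)\cap\mathfrak s$. It is orthogonal to all of $\mathfrak p(p)$. Since $\varepsilon_0\ge c$, some unit vector $u\in\ker dh_T$ has $\langle y,\theta u\rangle\ge c$. Now (2) gives (U), which completes the proof of Theorem 4. $\square$

### B.6 Proof of the classification

Howe's theorem [8, §4.6] states that the nontrivial finite-dimensional irreducible modules of complex simple Lie algebras whose weight spaces are all one-dimensional are exactly those in the first two columns of Table 1.

**Necessity.** By Lemma 11, $\mathbb C^K$ is a tensor product of such modules, one for each simple ideal. The Perron line has a parabolic stabilizer, so it is a highest-weight line. Its orbit is the product of the highest-weight orbits of the factors. Their dimensions are the standard values $d_i$ in the table.

For a split simple algebra $\mathfrak s$, the number $r(\mathfrak s)$ is the least codimension of a proper parabolic subalgebra. Indeed, the subalgebras of $\mathfrak s_{\mathbb C}$ of codimension $r(\mathfrak s)$ form a nonempty projective variety. By Borel's fixed point theorem, one of them is normalized by a Borel subgroup. Its normalizer is parabolic, contains it, and is proper by simplicity. Conversely, every parabolic type occurs over $\mathbb R$ in the split form. The standard least codimensions are the values $r_i$ in the table.

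**Sufficiency.** Take any tensor product of modules from the table, and choose a weight basis. Each Chevalley generator $e_i,f_i$ has at most one nonzero entry in each row and column. Replace these entries by their absolute values.

This operation respects products of such matrices. It leaves $e_if_i$ and $f_ie_i$ unchanged, because they are diagonal and nonnegative by $\mathfrak{sl}_2$ theory. It therefore preserves the weight relations and $[e_i,f_j]=\delta_{ij}h_i$. The Serre relations follow from these in any finite-dimensional module. The new module has the same weights, so it is isomorphic to the old one.

Let $\mathfrak g_0$ be the real algebra generated by these nonnegative matrices. Irreducibility makes $\exp\sum_i(e_i+f_i)$ entrywise positive. Hence positive matrices form a nonempty open subset of the connected group of $\mathfrak g_0$.

Choose $M$ in the real Cartan subalgebra so that the weights take distinct values on it, and the roots take distinct nonzero values. Its conjugates span $\mathfrak g_0$. By analyticity, the group contains a positive matrix $A$ such that $A^{-1}MA$ has a nonzero component in every root space.

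Let $v$ be the left Perron vector of $e^{M^2/2}A$, with eigenvalue $\lambda$, and put $\Delta=\operatorname{diag}(v)$. Define the Doob transform
$$
P^\top=\lambda^{-1}\Delta\,e^{M^2/2}A\,\Delta^{-1}.
$$
Then $P$ is positive, stochastic and invertible, and $g(x)=\lambda^{-1}\Delta e^{xM}A\Delta^{-1}$. Thus $\Delta^{-1}\mathfrak g\Delta\subset\mathfrak g_0$. This subalgebra contains $M$ and $A^{-1}MA$, so it contains every root space and equals $\mathfrak g_0$. $\square$

## Appendix C. Proofs for the Symmetric Model

### C.1 Proof of Proposition 6

Let $a$ and $z$ index the largest and smallest means, so $\mu_a>0>\mu_z$. We have $P^{-1}=\alpha^{-1}(I-b\mathbf 1\mathbf 1^\top)$. Hence $P^{-1}MP\in\mathfrak g$ has off-diagonal entries $b(\mu_i/\alpha-\mu_j)$, and its $(a,z)$ and $(z,a)$ entries are nonzero. The extreme eigenvalues of $\operatorname{ad}M$ are simple, so the matrix units $E_{az}$ and $E_{za}$ lie in $\mathfrak g$. This settles $K=2$.

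Let $K\ge3$. Conjugating $E_{az}$ by $g(0)$ shows that $uv^\top\in\mathfrak g$, where
$$
u=e_a-b\mathbf 1,\qquad v=e_z+(b/\alpha)\mathbf 1,\qquad v^\top u=0 .
$$
Let $u',v'$ be these vectors with coordinates $a,z$ set to zero. In the $1$-eigenspace of $\operatorname{ad}(E_{aa}-E_{zz})$, the components of $uv^\top$ and $[E_{az},uv^\top]$ are
$$
u_a\,e_av'^\top+v_z\,u'e_z^\top\qquad\text{and}\qquad u_z\,e_av'^\top-v_a\,u'e_z^\top .
$$
Their coefficients have determinant $-(u_av_a+u_zv_z)=v'^\top u'=-(K-2)b^2/\alpha\ne0$. So $e_av'^\top$ and $u'e_z^\top$ lie in $\mathfrak g$. Separating their terms with $\operatorname{ad}M$ gives $E_{aj}$ and $E_{jz}$ for all $j\neq a,z$. Together with $E_{za}$, these generate $\mathfrak{sl}_K$. $\square$

### C.2 Proof of Corollary 7

Consider an affine cell $h_t=A_th_{t-1}+b_t$ in $\mathbb R^n$, whose coefficients depend on the input and on earlier cells. Maintain an orthogonal matrix $O_t$ by Gram–Schmidt, so that $A_tO_{t-1}=O_tR_t$ with $R_t$ upper triangular. When a residual vanishes, use the first nonzero residual of a standard basis vector.

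Column $i$ of $O_t$ depends only on $A_t$ and the first $i$ columns of $O_{t-1}$. It lies on a sphere, so it can be stored in a cell of dimension $\max(1,n-1)$. The vector $y_t=O_t^\top h_t$ satisfies $y_t=R_ty_{t-1}+O_t^\top b_t$. Its coordinates, in reverse order, are scalar cells.

These cells together determine $h_t$. Replacing each affine cell of dimension $K-1$ in this way gives feedback dimension at most $K-2$, so Theorem 4 applies. The linear cell $h_t=g(X_t)h_{t-1}$ with $h_0=p_0$ is exact. $\square$

### C.3 The posterior near a switch

From now on $q$ is small and $\ell=\lceil L^2\rceil$. Let $\varphi_i$ be the emission density of state $i$. For $l\ne i$ and $0<\eta<1$,
$$
\mathbb E_{\varphi_i}(\varphi_l/\varphi_i)^\eta=e^{-\eta(1-\eta)(\mu_l-\mu_i)^2/2}<1. \tag{5}
$$

**Lemma 13 (Before a switch).** *Condition on a hidden path that equals $i$ during the $\ell$ steps ending at time $s$. Write $p_s=[e_i+qr]$ with $r_i=0$. Then $\mathbb E\|r\|_1^{1/2}\le C$.*

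*Proof.* Number these steps $1,\dots,\ell$. Fix $l\neq i$, and put $o_u=p_u(l)/p_u(i)$ and $\Lambda_u=(\varphi_l/\varphi_i)(X_u)$. The odds after mixing are at most $\min(1/b,\ o_u+\kappa_u)$, where $\kappa_u=b/(\alpha p_u(i)+b)\le1$. Therefore
$$
o_u\le b^{-1}\prod_{v=1}^u\Lambda_v+\sum_{w=1}^{u-1}\kappa_w\prod_{v=w+1}^u\Lambda_v .
$$
Take square roots termwise and use (5). For $u\ge\ell/2$, this gives $\mathbb Eo_u^{1/2}\le C$. Summing over $l$ gives $\mathbb Ep_u(i)^{-1/2}\le C$, and hence $\mathbb E\kappa_u^{1/2}\le C\sqrt q$ for these $u$.

Use the display again at $u=\ell$. Each $\kappa_w$ is independent of the later factors, so
$$
\mathbb Eo_\ell^{1/2}\le Cq^{-1/2}e^{-c\ell}+C\sqrt q\le C\sqrt q.\qquad\square
$$

**Lemma 14 (After a switch).** *Let $j\ne i$, let $y_1,\dots,y_n$ be independent with density $\varphi_j$, and put $A_l=\prod_u(\varphi_l/\varphi_j)(y_u)$. Run the unnormalized filter from $e_i+qr$, where $r\ge0$ and $r_i=0$, dividing all likelihoods by that of state $j$. The resulting vector $v$ satisfies*
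$$
v_i\ge(1-q)^nA_i,\qquad 0\le v_j-q(1-q)^n(r_j+Z)\le(1+\|r\|_1)W,\qquad 0\le\mathbf 1^\top v-V\le q\|r\|_1W'.
$$
*Here $Z,W,V,W'$ do not depend on $r$, and*
$$
Z\ge\tfrac1{K-1},\qquad \mathbb EZ^{1/2}\le C,\qquad \mathbb EW\le Cq^2n^2,\qquad V\ge(1-q)^nA_i,\qquad \mathbb EW'=K .
$$

*Proof.* Expand $v$ over hidden paths. The weight of a path is its transition probability times a likelihood ratio of mean one. The constant paths at $i$ and $j$ contribute $(1-q)^nA_i$ and $q(1-q)^nr_j$. Paths from $i$ to $j$ with one switch contribute $q(1-q)^nZ$, where
$$
Z=\frac1{(K-1)(1-q)}\sum_{u=0}^{n-1}\ \prod_{w\le u}\frac{\varphi_i}{\varphi_j}(y_w).
$$
Its moment bound follows from (5).

Let $W$ be the weight of paths from $i$ with at least two switches, plus $q$ times the weight of all paths with at least one switch. Let $V$ be the weight of all paths from $i$, and let $W'$ be the weight of all paths. The stated bounds follow. $\square$

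### C.4 The lower bound in Theorem 8

Put $\psi(\rho)=\rho-1-\log\rho\ge0$. Since $p_t$ is the true posterior,
$$
\mathcal L_t=\mathbb E\,\psi\big(\hat p_t(S_t)/p_t(S_t)\big). \tag{6}
$$
We show that the predictor loses one coordinate of $r$. After a switch to the corresponding state, this error is charged for order $L$ steps.

**A lost coordinate.** Fix a state $i$ and a constant $C_0$. Start from $[e_i+qr^0]$ with $\|r^0\|_1\le C_0$, and read $x\in[0,1]^K$. Write the resulting posterior as $[e_i+qr(x)]$. With $\beta=1/(K-1)$, one update is
$$
r_l\leftarrow\frac{\varphi_l}{\varphi_i}(x_u)\,\frac{\alpha r_l+\beta(1+q\|r\|_1)}{\alpha+q\beta(1+q\|r\|_1)}\qquad(l\ne i).
$$
This extends smoothly to $q=0$, so $r(x)$ and its first two derivatives are uniformly bounded. At $q=0$ it is the Shiryaev–Roberts recursion $r_l\leftarrow(\varphi_l/\varphi_i)(x_u)(r_l+\beta)$.

Use the coordinates $Y_u=x_u+\dots+x_K$. At $q=0$, for $2\le u\le K$,
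$$
\frac{\partial r_l}{\partial Y_u}=\beta(\mu_l-\mu_i)\exp\Big((\mu_l-\mu_i)Y_u-\tfrac12(K-u+1)(\mu_l^2-\mu_i^2)\Big).
$$
This square matrix does not depend on $r^0$. Its determinant is a sum of distinct exponentials with nonzero coefficients, so it is nonzero almost everywhere. For small $q$, the derivative $dr$ therefore has $K-1$ singular values bounded below on a set of measure $0.9$.

Since $d\le K-2$, the rank count of Section B.4 applies. Lemma 10 gives a state $j\ne i$ such that every decoder of the network's state misses $r_j(x)$ by at least $c$ on a set of measure $c$. The state $j$ may depend on $r^0$ and on the network's parameters.

**Its cost.** Append $n\le c_1L$ observations $y$ from state $j$, with $c_1>0$ small. By Lemma 14, Markov's inequality and a Gaussian tail bound, with probability at least $1/2$,
$$
Z\le C,\qquad W\le q^{3/2},\qquad W'\le q^{-1/4},\qquad A_i\ge q^{1/2}.
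$$
On this event the terminal posterior satisfies, uniformly in $x$,
$$
p_t(j)=\frac qV\,\big(r_j(x)+Z\big)(1+o(1)).
$$
For fixed $y$, the quantity $V\hat p_t(j)/q-Z$ is a Borel function of the network's state after $x$. It therefore misses $r_j(x)$ by $c$ on a set of measure $c$. On that set $\hat p_t(j)/p_t(j)$ is bounded away from $1$, and $\psi\ge c$.

**Summation.** For $1\le n\le c_1L$ and $j\ne i$, let $\mathcal A_{n,j}$ be the event that the chain equals $i$ during the $\ell+K$ steps ending at $t-n$, and equals $j$ for the next $n$ steps. These events are disjoint, and each has probability at least $cq$.

Given $\mathcal A_{n,j}$, the law of $X_{1:t-n-K}$ does not depend on $j$. By Lemma 13, this past gives $\|r^0\|_1\le C_0$ with probability at least $1/2$, for a suitable $C_0$. The next $K$ observations have density at least $c$ on the cube. For each such past, the two preceding steps supply a $j$ for which the conditional expectation of $\psi$ is at least $c$. Summing over $j$, each $n$ contributes at least $cq$ to (6). Summing over $n$ gives $\mathcal L_t\ge cqL$. $\square$

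### C.5 The upper bound in Theorem 8

**The predictor.** Time is divided into cycles. The state holds a label $i$, the length $k\le\ell$ of the current cycle, and the sum $Y$ of its observations. It is stored as
$$
\big(i+k/(\ell+1),\ Y\big)\in\mathbb R^2 .
$$
There are only $K$ labels, so this encoding is definable with $\ell$ as a weight. Write $\lambda_l=\mu_lY-k\mu_l^2/2$, and use the same notation for the log likelihoods of any interval.

A cycle ends as soon as $i$ maximizes $\lambda$ or $k=\ell$. Before the next observation, the label becomes a maximizer of $\lambda$, remaining $i$ if possible, and $k,Y$ are reset to zero. The output is
$$
\hat p=(1-q)\tilde p+q/K,\qquad \tilde p(i)\propto e^{\lambda_i},\qquad \tilde p(l)\propto qe^{\lambda_l}\quad(l\ne i).
$$

**Negligible events.** We bound $\mathcal L_t=\mathbb E\log(p_t(S_t)/\hat p_t(S_t))$. The integrand is at most $L+\log K$, so events of probability $O(q)$ contribute $O(qL)$. Elsewhere, replacing $\hat p$ by $\tilde p$ costs at most $2q$.

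Fix a small $\varepsilon>0$ depending on the means, and call $X_u-\mu_{S_u}$ the noise. Within the last $9\ell$ steps, discard the events that two switches occur or that some interval has a noise sum larger than $\varepsilon\ell$ in absolute value. Their total probability is $O(q^2\ell^2+\ell^2e^{-c\ell})=O(q)$. Within this window, we then have:

- **(a)** On an interval of constant state and length at least $\sqrt\varepsilon\,\ell$, that state uniquely maximizes $\lambda$.
- **(b)** On an interval of length $\ell$ with at most $\sqrt\varepsilon\,\ell$ steps outside state $j$, state $j$ uniquely maximizes $\lambda$.

**Settled times.** Call a time *settled* if the label is the true state and the current cycle lies within the current hidden run. From any initial condition, the predictor settles within $3\ell$ steps of a constant state $j$.

Indeed, the inherited cycle ends within $\ell$ steps. Later cycles that retain a wrong label $i$ have $\lambda_i\ge\lambda_j$, so by (a) their total length is below $\ell$. The next cycle lasts $\ell$ steps and sets the label to $j$. By (a), the label then stays correct for the rest of the run.

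At a settled time in state $j$,
$$
-\log\tilde p(j)\le\sum_{l\ne j}\log(1+qe^{U_l}),
$$
where $U_l$ is the largest value of $\lambda_l-\lambda_j$ over suffixes of the run. Given the hidden path, the maximal inequality for likelihood ratios gives $\Pr(U_l>u)\le e^{-u}$. Hence
$$
\mathbb E\log(1+qe^{U_l})\le q+\int_0^\infty\frac{q\,du}{1+qe^u}=O(qL).
$$
Since $\log p_t(j)\le0$, settled times contribute $O(qL)$.

**Unsettled times.** If $t$ is unsettled, the current run has length $n<3\ell$ and began with a switch $i\to j$. The predictor was settled just before that switch.

The cycle containing the first new observation has label $i$ and contains some number $n_0\ge0$ of older observations. It had not ended, so (a) gives $n_0<\sqrt\varepsilon\,\ell$. By (b), the first change of label from this cycle onward would be to $j$ and would settle the predictor. Thus the label at time $t$ is still $i$.

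Condition on the hidden path, place the time origin at the switch, and extend the noise to a two-sided independent sequence. Let $N\ge1$ be the least integer such that every interval $(-k_0,k_1]$ with $k_0,k_1\ge0$ and $k_0+k_1\ge N$ has absolute noise sum at most $\varepsilon(k_0+k_1)$. A union bound shows that $N$ has an exponential tail.

We have $n_0<N$, since otherwise that cycle would have ended before the switch. If the current cycle starts after $n_1\ge1$ new observations, the completed cycles give $\lambda_i\ge\lambda_j$ on $(-n_0,n_1]$. The drift of $\lambda_j-\lambda_i$ there is $(n_1-n_0)(\mu_j-\mu_i)^2/2$. For small $\varepsilon$, this forces $n_1\le2N$.

The current cycle and the current run therefore differ by an interval of length at most $2N$ adjacent to the switch. This interval is a difference of two intervals covered by the definition of $N$, so its noise sum is $O(N)$. With the notation of Lemma 14, we obtain
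$$
-\log\tilde p(j)\le\log\Big(1+e^{CN}\Big(A_i/q+\sum_{l\ne i,j}A_l\Big)\Big). \tag{7}
$$

For large $n$, use $\log(1+v)\le v^\eta/\eta$ with a small fixed $\eta$. Cauchy–Schwarz, the tail of $N$, and (5) bound the expectation of the right side of (7) by $Ce^{\eta L-cn}$. For a large constant $C_1$, these bounds sum to $O(1)$ over $n\ge C_1L$.

For $n<C_1L$, we compare with the exact posterior. Inequality (7) gives
$$
-\log\tilde p(j)\le\log^+(A_i/q)+CN+\log\Big(2+\sum_{l\ne i,j}A_l\Big).
$$
Write the posterior just before the switch as $[e_i+qr]$, and put $R=\|r\|_1$. Since $p_t(j)\le\min(1,v_j/v_i)$, Lemma 14 gives
$$
\log p_t(j)\le-\log^+(A_i/q)+\log^+\big(R+Z+2(1+R)W/q\big).
$$
The terms $\log^+(A_i/q)$ cancel. The remaining terms are nonnegative, and their expectations are bounded by Lemmas 13 and 14, the tail of $N$, and $\mathbb EA_l=1$.

Each run length $n<3\ell$ has probability at most $q$. Unsettled times therefore contribute $q\cdot O(L)$, and $\mathcal L_t=O(qL)$. $\square$
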